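# Optimal-Regret Bayesian Optimization with Unknown Lengthscales

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is usually run with one kernel lengthscale per input, and these lengthscales must be learned during the optimization. Existing guarantees for this setting can be vacuous until the number of evaluations is exponential in the dimension. We determine what it costs to learn the lengthscales of the Gaussian kernel. When they are known, the regret after $T$ evaluations is $\sqrt T$ times a polynomial in the information capacity $\gamma_T$. When they are unknown, we show that the optimal exponent of $T$ on a box is $2/3$. Our algorithm attains it in terms of the capacity of the *true* kernel, with only logarithmic dependence on the dimension. The lower bound holds even if polynomial factors in the dimension are allowed and only the order of the lengthscales is hidden. For polynomially growing lengthscales we obtain exact exponents: hiding the order raises the regret exponent from $(2+q)/4$ to $4/(6-q)$, where $q$ is the summability index of the inverse lengthscales. The exponent of the simple regret does not change. On a Euclidean ball, hiding the order raises the regret exponent to one.

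## 1 Introduction

The inputs of a tuning problem are rarely equally important. BO accounts for this by giving each input its own lengthscale, so that inputs with long lengthscales add little to the complexity of the model. Learning these lengthscales, known as automatic relevance determination, is central to BO in high dimensions (Eriksson and Jankowiak, 2021; Hvarfner et al., 2024). The theory explains the benefit when the lengthscales are given: regret bounds depend on the information capacity $\gamma_T$ of the kernel, which can be small even when the dimension $d$ is large (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). It does not say how much of this benefit survives when they are not given.

In this paper, we answer that question for the Gaussian kernel. On a box, the curse of dimensionality can be avoided without any knowledge of the lengthscales. However, the rate in $T$ necessarily gets worse, and an optimal algorithm must keep evaluating inputs that are far from optimal.

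**Related work.** Wang and de Freitas (2014) bound the regret when the lengthscales lie in a known range. Berkenkamp et al. (2019) remove this assumption. Their A-GP-UCB algorithm shrinks an initial guess for all lengthscales by a common factor, and they point out that the relative scaling of this guess is hard to specify. Ziomek et al. (2024) improve the bounds by balancing several values of a single lengthscale. Without prior knowledge of the relevant inputs, these guarantees treat every input as being as relevant as the most relevant one. Wang (2026) analyzes maximum likelihood estimation of one lengthscale in the Bayesian setting. Chen et al. (2012) and Djolonga et al. (2013) assume that the objective is exactly constant in most directions. Kassraie et al. (2023) select among many linear models under an eigenvalue condition on the joint features.

Known obstacles to adaptation concern function classes of *different* complexity (Locatelli and Carpentier, 2018; Hadiji, 2019; Liu and Singh, 2023). In our lower bounds, all candidate kernels have the same, known information capacity. The closest argument is that of Hao et al. (2020) for sparse linear bandits, from which we take the idea of actions that are informative but costly. They design the action set for this purpose, and their problem still admits $\mathrm{poly}(d)\sqrt T$ regret. Here the domain is a box, and we rule out such a bound. High-degree monomials were used as hard bandit instances by Huang et al. (2021).

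Gaussian kernels with growing lengthscales were studied in approximation theory by Fasshauer et al. (2012), and unknown anisotropy by Bhattacharya et al. (2014) and Adcock et al. (2024). Our estimator combines Chebyshev expansions on downward closed sets (Chkifa et al., 2015) with the selection rule of Goldenshluger and Lepski (2011).

**Our contribution.** We give matching upper and lower bounds for BO with $d$ unknown lengthscales. Specifically, we:

- Give an algorithm with regret $\mathrm{poly}(\gamma_T)\,T^{2/3+\eta}\sqrt{\log d}$ for every $\eta>0$, which knows neither the lengthscales nor the norm of the objective;
- Prove that no algorithm has regret $\mathrm{poly}(d,\gamma_T)\,T^{2/3-\eta}$;
- Determine the exact regret exponents when the lengthscales grow polynomially and are known up to their order;
- Show that the price of the unknown order becomes polynomial in $T$ once $d$ exceeds $(\log T)^{1+\eta}$.

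Sections 2 and 3 give the setting and background. We present the algorithm in Sec. 4 and the lower bounds in Sec. 5, and conclude in Sec. 6. All proofs are in the appendix.

## 2 Problem Statement

We want to maximize an unknown function $f$ over $\mathcal D=[-1,1]^d$. In round $t$ we choose $x_t\in\mathcal D$ and observe $y_t=f(x_t)+\epsilon_t$. Given the past and $x_t$, the noise is centered and 1-sub-Gaussian. We choose units so that $|f|\le1$ on $\mathcal D$.

**Regret.** With $f^*=\max_{\mathcal D}f$, the cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$. The simple regret of a recommendation $\hat x$ is $f^*-f(\hat x)$. We write $N_T(\Delta)$ for the number of rounds $t\le T$ with $f^*-f(x_t)\ge\Delta$.

**Regularity assumptions.** We assume that $\|f\|_\theta\le B$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_\theta$ of

$$k_\theta(x,x')=\exp\Big(-\sum_{i=1}^d\frac{(x_i-x_i')^2}{2\theta_i^2}\Big).$$

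Both $\theta\in(0,\infty)^d$ and $B$ are unknown. The information capacity is

$$\gamma_T(\theta)=\max_{x_1,\dots,x_T\in\mathcal D}\tfrac12\log\det\big(\mathbf I+[k_\theta(x_t,x_u)]_{t,u\le T}\big).$$

Lower bounds and minimax values refer to $B=1$ and standard Gaussian noise. They cover randomized algorithms that know $d$, $T$, $B$ and the sorted lengthscales.

**Regret exponents.** A *profile* is a sequence $0<\ell_1\le\ell_2\le\cdots$. Its index is

$$q=\inf\Big\{s>0:\sum_i\ell_i^{-s}<\infty\Big\},$$

and we consider $0<q<2$. The basic example is $\ell_i=i^{1/q}$.

Let $R^{\rm kn}(T,d)$ be the minimax expected regret over the unit ball of $\mathcal H_\theta$ with $\theta=(\ell_1,\dots,\ell_d)$. Let $R^{\rm un}(T,d)$ be the minimax expected regret over the union of these balls for all permutations of $\theta$. The *exponent* of such a quantity is the infimum of all $\rho$ for which it is at most $Cd^CT^\rho$ for some $C$ and all $T,d$.

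Throughout, $c,C>0$ denote constants that may change from line to line.

## 3 Background

### 3.1 The RKHS of the Gaussian kernel

Let $G_\theta(x)=k_\theta(x,0)$. In multi-index notation, the functions

$$G_\theta(x)\,\frac{x^\alpha}{\theta^\alpha\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,\tag{1}$$

form an orthonormal basis of $\mathcal H_\theta$ (Steinwart et al., 2006). Shorter lengthscales give larger spaces.

**Lemma 1** (Bull, 2011, Lemma 4). *If $\theta'\le\theta$ coordinatewise, then $\|f\|_{\theta'}^2\le\|f\|_\theta^2\prod_i\theta_i/\theta_i'$.*

### 3.2 BO with known lengthscales

Given $\theta$ and $B$, GP-UCB has regret of order $(B\sqrt{\gamma_T}+\gamma_T)\sqrt T$, up to logarithms (Chowdhury and Gopalan, 2017). The dependence on $\gamma_T$ can be improved.

**Lemma 2** (Li and Scarlett, 2022, Theorem 1). *On a finite domain $\mathcal X$, with i.i.d. sub-Gaussian noise and known $\theta,B,T$, there is an algorithm whose regret is, with probability $1-\delta$, at most $(B+\sqrt{\log(|\mathcal X|/\delta)})\sqrt{T\gamma_T}$ times dimension-independent logarithmic factors.*

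Since $f$ is $(B/\min_i\theta_i)$-Lipschitz, we can apply Lemma 2 to a net of $\mathcal D$. When $\min_i\theta_i$ is bounded below, a net with $\log|\mathcal X|=O(d\log(2dBT))$ suffices. Ma and Scarlett (2026) show that the rate $\sqrt{T\gamma_T}$ is nearly optimal for general known kernels.

We use the following estimates, which are proved in Appendix B.

**Lemma 3.** *There is an absolute constant $c>0$ such that, for $s\in(0,2)$,*

$$\tfrac16\min\Big\{T,\prod_i(1+\theta_i^{-2})^c\Big\}\le\gamma_T(\theta)\le s^{-1}T^{s/2}\exp\Big(C\sum_i\theta_i^{-s}\Big),$$

*where $C$ depends only on $s$ and a lower bound on $\min_i\theta_i$.*

Thus a profile of index $q$ has $\gamma_T\le T^{q/2+o(1)}$ in every dimension. In contrast, if all lengthscales are shrunk to at most one, the capacity is linear in $T$ until $T$ is exponential in $d$. Regret bounds based on a common scaling factor are vacuous in that range.

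## 4 The Adaptive Relevance Algorithm

Our algorithm explores with a single distribution that is informative for all lengthscales. It then selects among exponentially many models, each of which encodes a guess for the relevance of every input.

**Exploration.** We sample $x_i=\cos\varphi_i$ with independent $\varphi_i$ uniform on $[0,\pi]$. The Chebyshev polynomials

$$\psi_\alpha(x)=\prod_{i:\alpha_i>0}\sqrt2\cos(\alpha_i\arccos x_i)$$

form an orthonormal basis under this distribution. We write $w_\alpha=\|\psi_\alpha\|_\infty^2=2^{|\{i:\alpha_i>0\}|}$, where $\|\cdot\|_\infty$ is the supremum over $\mathcal D$. Given $n\ge2$ samples and a finite index set $\Lambda$, let

$$\hat f_\Lambda(x)=\sum_{\alpha\in\Lambda}\Big(\frac1n\sum_{t=1}^ny_t\psi_\alpha(x_t)\Big)\psi_\alpha(x).$$

**Models.** For positive integers $b_1,\dots,b_d$ and $N\le n$, define

$$W_b(\alpha)=\prod_{i:\alpha_i>0}b_i\alpha_i,\qquad\Lambda(b,N)=\{\alpha:W_b(\alpha)\le N\}.$$

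A large $b_i$ plays the role of a long lengthscale. The family $\mathcal M_n$ of these sets is finite, because all values $b_i>n$ have the same effect.

Let $\kappa(\Lambda)=\sum_{\alpha\in\Lambda}w_\alpha$, and let $d(\Lambda)$ be the number of inputs that $\Lambda$ uses. For a confidence level $\delta$, put $L_n=\log(2dn/\delta)$ and

$$\mathrm{pen}(\Lambda)=C_0\big(\sqrt{z_\Lambda}+z_\Lambda\big),\qquad z_\Lambda=\frac{\kappa(\Lambda)(d(\Lambda)+1)L_n}{n},$$

where $C_0$ is the absolute constant from Lemma 4.

**Selection.** We measure the bias of a model by how much other models add to it:

$$\mathrm{dev}(\Lambda)=\max_{\Lambda'\in\mathcal M_n}\big(\|\hat f_{\Lambda'}-\hat f_{\Lambda\cap\Lambda'}\|_\infty-2\,\mathrm{pen}(\Lambda')\big)_+ .$$

The selected model and the recommendation are

$$\hat\Lambda\in\arg\min_{\Lambda\in\mathcal M_n}\{\mathrm{dev}(\Lambda)+2\,\mathrm{pen}(\Lambda)\},\qquad\hat x\in\arg\max_{\mathcal D}\hat f_{\hat\Lambda}.\tag{2}$$

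> **Algorithm 1 (Adaptive Relevance).** Input: $\nu,\delta\in(0,1)$.
>
> For epochs $j=1,2,\dots$ of length $2^j$:
> 1. Evaluate $n_j=\lceil2^{j\nu}\rceil$ fresh exploration points.
> 2. Compute $\hat x$ from these points by (2), with confidence level $\delta2^{-j}$.
> 3. Evaluate $\hat x$ for the rest of the epoch.

The exploration budget $T^\nu$ is the analogue of the reference regret of Berkenkamp et al. (2019).

**Theoretical analysis.** The algorithm never uses $\theta$ or $B$, yet its regret is controlled by the true kernel. Write $V_s(\theta)=\prod_i(1+\theta_i^{-s})$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies the following bounds for all $T\ge1$, where $L=\log(2dT/\delta)$. For every $\eta>0$,*

$$R_T\le CT^\nu+C(1+B)\,(1+\gamma_T(\theta))^C\sqrt L\;T^{1-\nu/2+\eta}.\tag{3}$$

*For every $s\in(0,2)$,*

$$R_T\le CT^\nu+C(1+B)\,V_s(\theta)^C(dL)^{(2-s)/4}\,T^{1-\nu(2-s)/4}.\tag{4}$$

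*The constant $C$ depends only on $(\nu,\eta)$ in (3) and only on $(\nu,s)$ in (4).*

With $\nu=2/3$, (3) gives regret $\mathrm{poly}(\gamma_T)\,T^{2/3+\eta}\sqrt L$. The bound (4) has the optimal dependence on the growth of the lengthscales.

The main step is to map $\mathcal H_\theta$ into a weighted space of Chebyshev coefficients at a cost of only $1+O(\theta_i^{-2})$ for each weakly relevant input. A constant cost per input would bring back the exponential dependence on $d$. For (3), we then show that a small information capacity forces these costs to be small.

## 5 The Price of Unknown Lengthscales

Algorithm 1 explores without regard to the observed rewards. This is wasteful when the lengthscales are known. We now show that it is optimal when they are not.

### 5.1 Lower bound

**Theorem 2.** *Fix $\nu\in(0,1)$, $\eta>0$ and $C\ge1$, and write $D_T=d\,(1+\gamma_T(\theta))$. No algorithm satisfies both*

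$$\mathbb E N_T(\Delta)\le C(D_T/\Delta)^C\,T^{\nu-\eta}\quad\text{and}\quad\mathbb ER_T\le CD_T^C\,T^{1-\nu/2-\eta}$$

*for all $d$, $T$, $\theta$, $\Delta\in(0,1]$ and $\|f\|_\theta\le1$. In particular, no algorithm has $\mathbb ER_T\le CD_T^C\,T^{2/3-\eta}$ on all these instances.*

The last claim is the case $\nu=2/3$, because $N_T(\Delta)\le R_T/\Delta$. Together with (3), it shows that the best exponent of $T$ in a bound polynomial in $\gamma_T$ is exactly $2/3$.

The hard objectives are approximately a Gaussian envelope times

$$-\xi\,(\|x\|_2^2-p)^2+\mu\prod_{i\in S}x_i,$$

where $S$ is an unknown set of $p$ inputs with short lengthscales. The first term has degree four, so weakly relevant inputs can produce it, and it makes a whole sphere nearly optimal. The second term adds a bump. Near the sphere, its mean square over a random $S$ is of order $\mu^2(p/d)^p$, so it is practically invisible there. At the corners of the box it is visible for every $S$. Finding the bump therefore takes about $\mu^{-2}$ evaluations far from the sphere, while ignoring it costs $\mu T$. These costs balance at $\mu=T^{-1/3}$.

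### 5.2 Exact exponents

Theorems 1 and 2 leave the power of $\gamma_T$ unspecified. For profiles of index $q\in(0,2)$, we can determine the whole rate.

**Theorem 3.** *For every profile of index $q\in(0,2)$, the minimax exponents on the box are:*

| | known order | unknown order |
|---|---|---|
| cumulative regret | $(2+q)/4$ | $4/(6-q)$ |
| simple regret | $-(2-q)/4$ | $-(2-q)/4$ |

*If the box is replaced by the Euclidean unit ball, the cumulative regret exponent is at most $(2+q)/4$ for known order and equals $1$ for unknown order.*

We have $4/(6-q)>(2+q)/4$ for every $q<2$. For example, lengthscales $1,2,3,\dots$ give the exponent $3/4$ in known order and $4/5$ in unknown order. The ball has no corners at which the bumps become visible, which is why its exponent is one.

The dimension need not be large for the gap to appear.

**Theorem 4.** *On the box, let $\ell_i=i^{1/q}$ with $q\in(0,2)$, and let $d=\lceil(\log T)^a\rceil$. If $0<a<1$, then $R^{\rm un}/R^{\rm kn}=T^{o(1)}$. If $a>1$, then $R^{\rm un}/R^{\rm kn}\ge T^{c}$ for some $c=c(a,q)>0$ and all large $T$.*

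### 5.3 Practical Considerations and Discussion

**Shrinking all lengthscales.** The upper bound for $a<1$ is obtained by shrinking every lengthscale to the shortest one, which is the idea behind A-GP-UCB. Below the threshold $d\approx\log T$, this loses only a subpolynomial factor. Above it, no method can match an algorithm that knows the lengthscales.

**Optimism.** With known lengthscales, GP-UCB makes only $\mathrm{poly}(\gamma_T,\log T)/\Delta^2$ evaluations with regret at least $\Delta$ (Cai et al., 2021). By Theorem 2 with small $\nu$, a method that keeps this property for unknown lengthscales has no regret bound $\mathrm{poly}(d,\gamma_T)\,T^\rho$ with $\rho<1$. This holds however the lengthscales are inferred.

**Simple regret.** When only the final recommendation matters, Theorem 3 is positive. On a box, learning the relevance of the inputs does not change the exponent.

**Limitations.** Our results concern the number of evaluations. The selection rule (2) is not computationally efficient, and we have not optimized constants. The algorithm uses the known bounds on $|f|$ and on the noise. The lower bounds are worst-case statements and do not describe typical samples from a Gaussian process.

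## 6 Conclusion and Future Work

We determined the cost of learning one lengthscale per input for the Gaussian kernel. On a box, the regret can still be bounded by the information capacity of the true kernel, but its exponent rises from $1/2$ to $2/3$. For polynomially growing lengthscales, we found the exact exponents of the cumulative and simple regret.

Two questions remain open: the exact exponent in Theorem 4 for finite $a>1$, and whether marginal likelihood maximization can replace the rule (2).

## Appendix A. Proof of Theorem 1

Let $c_\alpha$ be the Chebyshev coefficients of $f$, and put

$$f_\Lambda=\sum_{\alpha\in\Lambda}c_\alpha\psi_\alpha,\qquad\mathrm{bias}(\Lambda)=\sum_{\alpha\notin\Lambda}|c_\alpha|\sqrt{w_\alpha}.$$

If the bias is finite, the Chebyshev series converges uniformly to $f$, so that $\|f-f_\Lambda\|_\infty\le\mathrm{bias}(\Lambda)$.

**Lemma 4.** *For a sufficiently large absolute constant $C_0$, with probability at least $1-\delta$,*

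$$f^*-f(\hat x)\le C\min_{\Lambda\in\mathcal M_n}\big(\mathrm{bias}(\Lambda)+\sqrt{z_\Lambda}\big).$$

*Proof.* We first show that, with probability at least $1-\delta$,

$$\|\hat f_\Lambda-f_\Lambda\|_\infty\le\mathrm{pen}(\Lambda)\quad\text{for all }\Lambda=\Lambda_1\cap\Lambda_2\text{ with }\Lambda_1,\Lambda_2\in\mathcal M_n.\tag{5}$$

Fix $\Lambda$ and $x$, and let $\kappa=\kappa(\Lambda)$. Then $\hat f_\Lambda(x)$ is the average of $Y_t=y_t\sum_{\alpha\in\Lambda}\psi_\alpha(x)\psi_\alpha(x_t)$, whose conditional mean is $f_\Lambda(x)$. The sum over $\alpha$ is bounded by $\kappa$ and has second moment at most $\kappa$. Hence $\mathbb E[|Y_t|^r\mid\text{past}]\le r!\,C^r\kappa^{r-1}$ for $r\ge2$. By Bernstein's inequality for martingales,

$$|\hat f_\Lambda(x)-f_\Lambda(x)|\le C\big(\sqrt{\kappa u/n}+\kappa u/n\big)$$

with probability at least $1-2e^{-u}$.

Let $j=d(\Lambda)$. As a function of the angles, $\hat f_\Lambda-f_\Lambda$ is a trigonometric polynomial in $j$ variables, of degree at most $n$ in each. Each partial derivative is therefore at most $n$ times the supremum norm. So the supremum is at most twice the maximum over a grid of $(4nj)^j$ points, or over a single point if $j=0$.

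There are at most $d^jn^{2j+2}$ intersections that use $j$ inputs. Indeed, such a set is determined by these inputs, their two weights, and the two thresholds. This gives at most $(2dn)^{3j+2}$ pairs of a set and a grid point. A union bound with $u=5(j+1)L_n$ proves (5).

Now assume (5) and fix $\Lambda\in\mathcal M_n$. The penalty is monotone under inclusion, so for every $\Lambda'$,

$$\|\hat f_{\Lambda'}-\hat f_{\Lambda\cap\Lambda'}\|_\infty\le2\,\mathrm{pen}(\Lambda')+\|f_{\Lambda'\setminus\Lambda}\|_\infty .$$

Thus $\mathrm{dev}(\Lambda)\le\mathrm{bias}(\Lambda)$. Passing through $\hat f_{\Lambda\cap\hat\Lambda}$ and using (2),

$$\|\hat f_{\hat\Lambda}-\hat f_\Lambda\|_\infty\le\mathrm{dev}(\Lambda)+2\,\mathrm{pen}(\hat\Lambda)+\mathrm{dev}(\hat\Lambda)+2\,\mathrm{pen}(\Lambda)\le2\,\mathrm{bias}(\Lambda)+4\,\mathrm{pen}(\Lambda).$$

Hence $f^*-f(\hat x)\le2\|\hat f_{\hat\Lambda}-f\|_\infty\le6\,\mathrm{bias}(\Lambda)+10\,\mathrm{pen}(\Lambda)$. This proves the claim if $z_\Lambda\le1$. Otherwise it follows from $f^*-f(\hat x)\le2$. ∎

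**Lemma 5.** *Let $d=1$ and let $r\ge1$ be an integer. There is $C=C(r)$ such that for every $\theta>0$ there is an integer $b\ge1$ with $b^{-r}\le C/\theta$ and*

$$c_0^2+\sum_{j\ge1}(bj)^{2r}c_j^2\le(1+\theta^{-2})^C\|f\|_\theta^2\qquad\text{for all }f\in\mathcal H_\theta.$$

*Proof.* Put $E(f)=\sum_jj^{2r}c_j^2$. By Parseval's identity, this is the mean square of the $r$th derivative of $f(\cos\varphi)$. Hence $E(f)\le C\max_{1\le l\le r}\|f^{(l)}\|_\infty^2$. The reproducing property gives $|f^{(l)}|\le\sqrt{(2l-1)!!}\,\theta^{-l}\|f\|_\theta$.

Suppose that $\theta\ge1$. Write $f=uG_\theta+g$ with $u=f(0)$, and let $v=\|g\|_\theta$. Then $g(0)=0$ and $\|f\|_\theta^2=u^2+v^2$. On $[-1,1]$ and for $1\le l\le r$,

$$|g|\le v/\theta,\qquad|g^{(l)}|\le Cv/\theta,\qquad|G_\theta^{(l)}|\le C/\theta^2,$$

where the case $l=1$ of the last bound uses $G_\theta'=-xG_\theta/\theta^2$. Therefore, for some $C_1=C_1(r)\ge1$,

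$$c_0^2\le(|u|+v/\theta)^2\le(1+2\theta^{-2})(u^2+v^2/2),\qquad E(f)\le C_1(u^2\theta^{-4}+v^2\theta^{-2}).$$

If $\theta^2\ge2C_1$, take $b=\lfloor(\theta^2/(2C_1))^{1/(2r)}\rfloor$. Then $b^{2r}E(f)\le u^2\theta^{-2}/2+v^2/2$, and so $c_0^2+b^{2r}E(f)\le(1+3\theta^{-2})\|f\|_\theta^2$.

For any $\theta>0$ with $\theta^2<2C_1$, take $b=1$. The derivative bounds give $c_0^2+E(f)\le C(1+\theta^{-2})^r\|f\|_\theta^2$. The factor $C$ can be absorbed into the power, because $\theta^{-2}>1/(2C_1)$. ∎

For $s\in(0,2)$ and a set $I$ of inputs, define

$$V=\prod_{i\in I}(1+\theta_i^{-s})\prod_{i\notin I}(1+\theta_i^{-2}),\qquad\tau^2=\sum_{i\notin I}\theta_i^{-2}.\tag{6}$$

**Lemma 6.** *For every $M\in[1,n]$, there is $\Lambda\in\mathcal M_n$ with*

$$\kappa(\Lambda)\le V^CM,\qquad\mathrm{bias}(\Lambda)\le CBV^C\big(M^{1/2-1/s}+\tau\big),$$

*where $C$ depends only on $s$.*

*Proof.* Let $r=\lceil2/s\rceil$, take $b_i$ from Lemma 5, and write $W=W_b$. The space $\mathcal H_\theta$ is the tensor product of the one-dimensional spaces, and operator norms multiply under tensor products. Since $\prod_i(1+\theta_i^{-2})\le V^{2/s}$, Lemma 5 gives

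$$\sum_\alpha W(\alpha)^{2r}c_\alpha^2\le B^2V^C.\tag{7}$$

Let $\Lambda$ consist of all $\alpha$ supported in $I$ with $W(\alpha)^{rs}\le M$. Replacing $b_i$ by $n+1$ outside $I$ shows that $\Lambda\in\mathcal M_n$. With $\zeta$ the zeta function,

$$\sum_{\operatorname{supp}\alpha\subseteq I}w_\alpha W(\alpha)^{-rs}=\prod_{i\in I}\big(1+2\zeta(rs)b_i^{-rs}\big)\le\prod_{i\in I}(1+C\theta_i^{-s})\le V^C.$$

This implies $\kappa(\Lambda)\le V^CM$. It also shows that the indices outside $\Lambda$ that are supported in $I$ contribute at most $V^CM^{1-2/s}$ to $\sum_{\alpha\notin\Lambda}w_\alpha W(\alpha)^{-2r}$. The other indices contribute at most

$$\sum_{i\notin I}2\zeta(2r)b_i^{-2r}\prod_{j\ne i}\big(1+2\zeta(2r)b_j^{-2r}\big)\le C\tau^2V^C.$$

The Cauchy–Schwarz inequality and (7) now bound the bias. ∎

*Proof of Theorem 1.* Consider one exploration phase of length $n$, on the event of Lemma 4.

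If $n\ge dL_n$, apply Lemma 6 with $I=\{1,\dots,d\}$ and $M=(n/(dL_n))^{s/2}$. Using $d(\Lambda)\le d$, we obtain

$$f^*-f(\hat x)\le C(1+B)V_s(\theta)^C\,(dL_n/n)^{(2-s)/4}.\tag{8}$$

If $n<dL_n$, then (8) is trivial.

Next let $s=\min\{1,\eta\}$ and $\Gamma=6\gamma_n(\theta)$. We claim that

$$f^*-f(\hat x)\le C(1+B)\,\Gamma^C\sqrt{L_n}\;n^{-1/2+s/2}.\tag{9}$$

If $\Gamma>n^{s/16}$, this is trivial for $C\ge8/s$. Otherwise, Lemma 7 below provides a set $I$ with $V\le\Gamma^C$ and $\tau^2\le3\Gamma^2/n$. Apply Lemma 6 with $M=n^{s/2}$. The set $\Lambda$ contains zero and the unit vector of each input that it uses, so $d(\Lambda)+1\le\kappa(\Lambda)$. Hence $\sqrt{z_\Lambda}\le\kappa(\Lambda)\sqrt{L_n/n}$, and (9) follows.

The events of Lemma 4 hold in all epochs with probability at least $1-\delta$. Only epochs with $2^j\le2T$ begin by time $T$, and their exploration costs at most $\sum_j2n_j\le CT^\nu$. Each exploration phase that is completed by time $T$ has $\gamma_{n_j}\le\gamma_T$ and a logarithmic factor at most $CL$. Multiplying (9) and (8) by $2^j$ and summing the geometric series gives (3) and (4). ∎

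## Appendix B. Bounds on the Information Capacity

We start with a standard comparison with the kernel spectrum (cf. Opper and Vivarelli, 1999). Fix a distribution on $\mathcal D$. Let $\phi(x)=k_\theta(\cdot,x)$, and let $\lambda_j$ be the eigenvalues of $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$. They sum to one. With $\Gamma=6\gamma_n(\theta)$,

$$\sum_j\min\{1,n\lambda_j\}\le\Gamma,\qquad\min\Big\{n,\;1\big/\textstyle\sum_j\lambda_j^2\Big\}\le\Gamma.\tag{10}$$

To see this, draw $x_1,\dots,x_n$ independently and let

$$\sigma_t^2=\Big\langle\phi(x_t),\Big(\mathbf I+\sum_{u<t}\phi(x_u)\otimes\phi(x_u)\Big)^{-1}\phi(x_t)\Big\rangle\le1.$$

Since $\frac12\sum_t\log(1+\sigma_t^2)\le\gamma_n$, we have $\sum_t\sigma_t^2\le3\gamma_n$. Operator convexity of the inverse gives $\mathbb E\sigma_t^2\ge\operatorname{tr}\big(\Sigma(\mathbf I+n\Sigma)^{-1}\big)$. Hence $\sum_j\lambda_j/(\lambda_j+1/n)\le\Gamma/2$, which implies the first bound. By Jensen's inequality this sum is at least $1/(\sum_j\lambda_j^2+1/n)$, which implies the second.

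*Proof of Lemma 3.* For the uniform distribution on $\mathcal D$,

$$\sum_j\lambda_j^2=\mathbb E\,k_\theta(X,X')^2=\prod_i\Phi(\theta_i^{-2}),\qquad\Phi(z)=\mathbb Ee^{-z(X_1-X_1')^2}.$$

The ratio $-\log\Phi(z)/\log(1+z)$ is continuous and positive, with limits $2/3$ at zero and $1/2$ at infinity. So $\Phi(z)\le(1+z)^{-c}$, and (10) gives the lower bound.

For the upper bound, apply Hadamard's inequality in the basis (1), together with $\log(1+z)\le(2/s)z^{s/2}$:

$$\gamma_T\le\frac12\sum_\alpha\log\Big(1+\frac{T}{\theta^{2\alpha}\alpha!}\Big)\le\frac{T^{s/2}}s\prod_i\sum_{j\ge0}\frac{\theta_i^{-sj}}{(j!)^{s/2}}.$$

Each factor is at most $1+C\theta_i^{-s}$. ∎

**Lemma 7.** *Let $s\in(0,1]$ and suppose that $\Gamma=6\gamma_n(\theta)\le n^{s/16}$. Then there is a set $I$ for which the quantities (6) satisfy $V\le\Gamma^{C(s)}$ and $\tau^2\le3\Gamma^2/n$.*

*Proof.* We have $\Gamma\ge3\log2>2$, so $n\ge2^{16}$. By Lemma 3, $\prod_i(1+\theta_i^{-2})\le\Gamma^C$.

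Apply (10) to the uniform distribution on $\{-1,1\}^d$. Its eigenvalues are indexed by sets of inputs:

$$\lambda_S=\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i),\qquad\pi_i=\tfrac12\big(1-e^{-2/\theta_i^2}\big)\ge\tfrac13\min\{1,\theta_i^{-2}\}.$$

The largest is $\lambda_\emptyset\ge\sum_S\lambda_S^2\ge1/\Gamma$. Thus $\lambda_S\ge\Gamma^{-1}\prod_{i\in S}\pi_i$.

Let $I=\{i:\pi_i\ge1/n\}$. The singletons in (10) give $\sum_i\min\{1,n\pi_i\}\le\Gamma^2$. Hence $|I|\le\Gamma^2$ and $\tau^2\le3\Gamma^2/n$.

For integers $1\le u\le\bar u=\lfloor\frac12\log n\rfloor$, let $m_u$ count the inputs with $\pi_i\ge e^{-u}$. Put $h=\lfloor\log n/(2u)\rfloor\ge\log n/(4u)$. Every set of at most $h$ such inputs has $\lambda_S\ge1/n$, so there are at most $\Gamma$ of these sets. There are two cases:

- If $m_u\le2h$, then $2^{m_u-1}\le\Gamma$.
- If $m_u>2h$, then $(m_u/h)^h\le\Gamma$. Thus $h\le\log_2\Gamma$ and $m_u\le h\Gamma^{1/h}\le he^{su/4}$.

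In both cases, $m_u\le2e^{su/4}\log_2\Gamma$. Therefore

$$\sum_{i\in I}\pi_i^{s/2}\le\sum_{u=1}^{\bar u}m_ue^{-s(u-1)/2}+\Gamma^2e^{-s\bar u/2}\le C\log\Gamma .$$

Finally, $\theta_i^{-s}\le(3\pi_i)^{s/2}$ if $\theta_i\ge1$, and $\theta_i^{-s}\le\theta_i^{-2}$ otherwise. Hence $V\le e^{C\log\Gamma}\prod_i(1+\theta_i^{-2})\le\Gamma^C$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Change of measure

**Lemma 8.** *Let $T\ge10$, let $\omega$ be uniform on a finite set, and suppose that*

$$|f_\omega-f^0-g_\omega|\le T^{-2},\qquad f_\omega\le g_\omega,\qquad\max f_\omega\ge\varepsilon>0 .$$

*Write $\mathbb E_0$ for the expectation when the objective is $f^0$. If an algorithm has*

$$Q:=\mathbb E_\omega\mathbb E_0\sum_{t\le T}g_\omega(x_t)^2\le\min\{1/100,\;\varepsilon^2T/32\},$$

*then, on some $f_\omega$, its expected number of rounds with regret below $\varepsilon/2$ is at most $T/4$. In particular, $\mathbb ER_T\ge3\varepsilon T/8$ on this objective.*

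*Proof.* A round with regret below $\varepsilon/2$ on $f_\omega$ has $g_\omega(x_t)>\varepsilon/2$. Under $f^0$, the expected number of rounds with $g_\omega(x_t)>\varepsilon/2$, averaged over $\omega$, is at most $4Q/\varepsilon^2\le T/8$.

The Kullback–Leibler divergence between the laws of the history under $f^0$ and $f_\omega$ is $\frac12\mathbb E_0\sum_t(f_\omega-f^0)(x_t)^2$. Its average is at most $Q+T^{-3}\le0.011$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/8$. Changing the measure therefore adds at most $T/8$ to the count. ∎

### C.2 The hard objectives

Fix a profile with $A=\frac12\sum_i\ell_i^{-2}<\infty$. Take integers $m\ge1$, $0\le p,h\le m$ and $d\ge3m$. Define

$$U=\{1,\dots,p\},\qquad P=\{m+1,\dots,2m\},\qquad Z=\{2m+1,\dots,3m\},$$

and put $\lambda=\max\{1,\ell_{3m}\}$ and $H=\binom mh$.

For $S\subseteq P$ with $|S|=p$, obtain $\theta^S$ from $(\ell_1,\dots,\ell_d)$ by exchanging the entries in $U$ with those in $S$. Write $G_S=G_{\theta^S}$, so that $e^{-A}\le G_S\le1$ on the box. For a set $I$ of inputs, write $x^I=\prod_{i\in I}x_i$.

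**The bumps.** Choose a real number

$$n\ge\lambda^{2h}\prod_{i\le p}\ell_i^2,\tag{11}$$

and let $\mu=\frac1{15}\sqrt{H/n}$. For $\omega=(S,v)$ with $v\in\{-1,1\}^Z$, define

$$g_\omega(x)=\mu\,G_S(x)\,x^S\,\frac1H\sum_{I\subseteq Z,\,|I|=h}v^Ix^I .$$

By (1) and (11), $\|g_\omega\|_{\theta^S}\le1/15$. Let $x_\omega$ equal $1$ on $S$, $v$ on $Z$, and $0$ elsewhere. Then $g_\omega(x_\omega)\ge\varepsilon:=\mu e^{-A}$.

The signs $v^I$ are orthonormal for uniform $v$. Maclaurin's inequality gives $\mathbb E_S(x^S)^2\le(\|x_P\|_2^2/m)^p$. Together these yield

$$\mathbb E_\omega\,g_\omega(x)^2\le\frac1{225\,n}\Big(\frac{\|x_P\|_2^2}m\Big)^p.\tag{12}$$

**The sphere of near-maximizers.** Let $p\ge1$. We need a background function that does not reveal $S$. Define

$$F(x)=-\xi\,G(x)\,(\|x_P\|_2^2-p)^2,\qquad G(x)=\exp\Big(-\sum_{i\notin U}\frac{x_i^2}{2\ell_i^2}\Big).$$

Here $\xi^{-1}=8m^2\lambda^4(2J+4)^22^{J+2p}$, and $J$ is the least nonnegative integer with $A^{J+1}/(J+1)!\le T^{-2}$. Thus $|F|\le1$ and $J=O(\log T/\log\log T)$.

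We approximate $F$ within each $\mathcal H_{\theta^S}$. Since the profile is nondecreasing, $G=G_Se^{u}$, where

$$u(x)=\tfrac12\sum_{i\in U\cup S}a_ix_i^2,\qquad0\le a_i\le(\theta_i^S)^{-2}.$$

In particular, $0\le u\le A$. Set

$$F_S(x)=-\xi\,G_S(x)\,(\|x_P\|_2^2-p)^2\sum_{j\le J}\frac{u(x)^j}{j!}.$$

Taylor's theorem gives

$$F\le F_S\le(1-T^{-2})F\le0.\tag{13}$$

To bound the norm, expand the truncated exponential into terms $\prod_i(a_i/2)^{\beta_i}x_i^{2\beta_i}/\beta_i!$. There are $\binom{J+2p}{J}\le2^{J+2p}$ of them. The absolute values of the coefficients of the quartic factor sum to $(m+p)^2\le4m^2$. Consider the product of $G_S$, one such term, and one monomial $x^\alpha$ of the quartic. By (1), its norm is at most

$$\frac{(\theta^S)^\alpha\sqrt{(2\beta+\alpha)!}}{2^{|\beta|}\beta!}\le\lambda^4(2J+4)^2,$$

because $\sqrt{(2\beta)!}\le2^{|\beta|}\beta!$ and $|\alpha|\le4$. The choice of $\xi$ now gives $\|F_S\|_{\theta^S}\le1/2$.

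Finally, define

$$\Delta=\tfrac12\xi e^{-A}=m^{-2}\lambda^{-4}4^{-p}\,T^{-o(1)},\tag{14}$$

where the $o(1)$ term depends only on $T$ and $A$.

**Proposition 9.** *Let $p\ge1$ and $T\ge10$. Assume (11) and*

$$T(2p/m)^p\le n\le e^{-2A}HT/64.\tag{15}$$

*For every algorithm, there are a permutation $\theta$ of $(\ell_1,\dots,\ell_d)$ and an objective with $\|f\|_\theta\le1$ such that*

$$\mathbb EN_T(\Delta)>n\qquad\text{or}\qquad\mathbb ER_T\ge\tfrac1{40}e^{-A}\,T\sqrt{H/n}.$$

*In particular, $R^{\rm un}(T,d)\ge\min\{n\Delta,\;\frac1{40}e^{-A}T\sqrt{H/n}\}$.*

*Proof.* Fix any admissible set $S_0$. Put $f^0=F_{S_0}$ and $f_\omega=F_S+g_\omega$. Each has norm at most one in its own RKHS. By (13) and $F_S(x_\omega)=0$, they satisfy the three conditions on the functions in Lemma 8.

The maximum of $f^0$ is zero, and $f^0(x)\le-\Delta$ whenever $\|x_P\|_2^2>2p$. Suppose that $\mathbb E_0N_T(\Delta)\le n$. Then the expected number of evaluations with $\|x_P\|_2^2>2p$ is at most $n$. By (12) and (15),

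$$Q\le\frac{n+T(2p/m)^p}{225\,n}\le\frac2{225}\le\min\Big\{\frac1{100},\frac{\varepsilon^2T}{32}\Big\}.$$

Lemma 8 gives the second alternative. ∎

### C.3 Proof of Theorem 2

We may assume that $\eta<1$. Let $s=\eta/C$ and $\ell_i=i^{2/s}$. By Lemma 3, $(1+\gamma_T)^C=O(T^{\eta/2})$ for every permutation and dimension.

Take $h=0$, $n=T^\nu$, $m=\lceil T^{2/p}\rceil$ and $d=3m$, where $p$ is a constant. Conditions (11) and (15) hold for large $T$. By (14), $d/\Delta\le T^{(6+16/s)/p+o(1)}$. We can therefore fix $p$ so large that $(d/\Delta)^C\le T^{\eta/4}$ for large $T$.

The two assumed bounds then give $\mathbb EN_T(\Delta)=o(T^\nu)$ and $\mathbb ER_T=o(T^{1-\nu/2})$, uniformly over the objectives. This contradicts Proposition 9. ∎

### C.4 Proof of Theorem 3

*Upper bounds.* Take $s\in(q,2)$, so that $\sum_i\ell_i^{-s}<\infty$, and take $\delta=1/(2T)$. For known order, Lemmas 2 and 3 give the exponent $(2+s)/4$. The same argument applies to the unit ball, which is contained in the box. For unknown order, (4) with $\nu=4/(6-s)$ gives the exponent $4/(6-s)$. The bound (8) gives the simple regret exponent $-(2-s)/4$ in both cases. Now let $s\downarrow q$.

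*Lower bounds on the box.* Take $s\in(0,q)$. There are infinitely many $i$ with $\ell_i\le i^{1/s}$, since otherwise the index would be at most $s$. Thus $\lambda\le(5m)^{1/s}$ for infinitely many $m$. We let $m\to\infty$ along these values, with $d=3m$ and $h\ge1$ fixed. Then $H\asymp m^h$.

For unknown order, let $T=\lceil m^{h(6-s)/(2s)}\rceil$ and fix $p>h(6-s)/(2s)$. Take $n=(5m)^{2h/s}\prod_{i\le p}\ell_i^2$. Conditions (11) and (15) hold for large $m$, and

$$n\asymp T\sqrt{H/n}\asymp T^{4/(6-s)}.$$

Proposition 9 and (14) give $R^{\rm un}\ge m^{-2-4/s}\,T^{4/(6-s)-o(1)}$. Since $m\le T^{1/h}$, a bound $Cd^CT^\rho$ requires

$$\rho\ge\frac4{6-s}-\frac{C+2+4/s}h.$$

Let $h\to\infty$ and then $s\uparrow q$.

For known order, take $p=0$, $f^0=0$, $f_\omega=g_\omega$ and $n=T=2\lceil(5m)^{2h/s}\rceil$. By (12), $Q\le1/225$, while $\varepsilon^2T\asymp H\to\infty$. So Lemma 8 applies with $\varepsilon\asymp T^{-(2-s)/4}$, and it gives $R^{\rm kn}\ge cT^{(2+s)/4}$.

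For the simple regret, apply the same lemma to an algorithm that explores for $T/2$ rounds and then repeats its recommendation. On some $f_\omega$, the recommendation has regret below $\varepsilon/2$ with probability at most $1/2$. The expected simple regret is therefore at least $\varepsilon/4$. This bound also holds for unknown order. Again $m\le T^{1/h}$, so we let $h\to\infty$ and then $s\uparrow q$.

*Lower bound on the ball.* Fix $p\ge1$. Take $h=0$, $n=\prod_{i\le p}\ell_i^2$, $m=\lceil T^{2/p}\rceil$, $d=3m$, $f^0=0$ and $f_\omega=g_\omega$. The point that equals $p^{-1/2}$ on $S$ and zero elsewhere lies in the ball. Hence $\max f_\omega\ge\mu e^{-A}p^{-p/2}$, which does not depend on $T$.

On the ball, (12) gives $Q\le Tm^{-p}/(225n)\to0$. By Lemma 8, the regret is at least $c_pT$ in dimension $d=O(T^{2/p})$. Since $p$ is arbitrary, the exponent is one. ∎

### C.5 Proof of Theorem 4

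*Case $a<1$.* By Lemma 1, every objective has norm at most $(d!)^{1/(2q)}=T^{o(1)}$ for the lengthscales $(1,\dots,1)$. Lemma 3, with $s$ arbitrarily small, shows that this kernel has $\gamma_T=T^{o(1)}$. Lemma 2 then gives $R^{\rm un}\le T^{1/2+o(1)}$.

Conversely, consider the two objectives $\pm\frac12T^{-1/2}x_1G_\theta(x)$, where $\theta=(\ell_1,\dots,\ell_d)$. Their regrets sum to at least $e^{-A}T^{-1/2}$ at every input. The divergence between the two laws is at most $1/2$, so their total variation distance is at most $1/2$. Hence $R^{\rm kn}\ge c\sqrt T$.

*Case $a>1$.* For $q(1-1/a)<s<q$, we have $\sum_{i\le d}i^{-s/q}=o(\log T)$. Lemmas 2 and 3 therefore give

$$R^{\rm kn}\le T^{\rho_0+o(1)},\qquad\rho_0=\frac12+\frac{q(a-1)}{4a}<1.$$

Choose $\chi>0$ so small that $\nu=1-\chi(a-1)>\rho_0$ and $\chi'=(q\nu/2-\chi)/a>0$. Take

$$m=\lfloor d/3\rfloor,\qquad p=\Big\lfloor\frac{\chi\log T}{\log\log T}\Big\rfloor,\qquad h=\Big\lfloor\frac{\chi'\log T}{\log\log T}\Big\rfloor.$$

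Stirling's formula gives

$$\lambda^{2h}\prod_{i\le p}\ell_i^2=T^{2(a\chi'+\chi)/q+o(1)}=T^{\nu+o(1)},\qquad T(2p/m)^p=T^{\nu+o(1)},\qquad H=T^{(a-1)\chi'+o(1)}.$$

Hence some $n=T^{\nu+o(1)}$ satisfies (11) and (15). By (14), $\Delta=T^{-o(1)}$. The two terms in Proposition 9 thus have the exponents $\nu$ and

$$1-\frac\nu2+\frac{(a-1)\chi'}2=\rho_0+\frac{\chi(a-1)^2(2-q)}{4a}.$$

Both exceed $\rho_0$. ∎
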